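# The Size of Linear Programs That Decode Near Capacity on Fading and Gaussian Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lower bounds are proved on the size of any linear program (LP) that decodes a binary code near capacity by minimizing the log-likelihood cost over a fixed polytope. They hold for every code, linear or not, for every block length, and for every polytope in the unit cube that contains the code. Auxiliary variables and equations may be used without limit.**

**Suppose that the rate is within $\epsilon$ of capacity and that the bit-error rate is at most $\epsilon$, where $\epsilon$ is sufficiently small. On the binary-input Rayleigh fading channel with receiver side information, the LP must have at least $\exp(\epsilon^{-c})$ inequalities per code bit. This is optimal up to the value of $c>0$, which depends on the signal-to-noise ratio. On the binary-input Gaussian channel, it must have at least $\exp(\exp(c\sqrt{\log(1/\epsilon)}))$ inequalities per code bit, which exceeds every quasi-polynomial in $1/\epsilon$.**

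**Feldman, Wainwright, and Karger asked whether LP decoding can achieve capacity without an exponential dependence on the gap. The first bound gives a negative answer for the fading channel. The proof requires unbounded log-likelihood ratios, and the binary symmetric channel remains open.**

***Index Terms*—Extended formulations, fading channels, gap to capacity, Gaussian channel, linear programming (LP) decoding, lower bounds.**

## I. Introduction

LINEAR programming (LP) decoding was introduced for general binary linear codes by Feldman, Wainwright, and Karger [1]. One fixes a polytope that contains the code, and minimizes over it the log-likelihood cost of the received word. Any codeword found in this way is certified to be a maximum-likelihood (ML) codeword. Feldman and Stein [2] showed that a decoder of this kind can operate at every rate below capacity, on symmetric channels with bounded log-likelihood ratios (LLRs). The size of their LP, however, depends exponentially on the gap $\epsilon$ to capacity.

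The closing section of [1] asks whether this dependence can be avoided. At the time, it was shared by all known capacity-achieving decoders. Polar codes [3] have since removed it: they attain gap $\epsilon$ and error probability $\epsilon$ at block length $\mathrm{poly}(1/\epsilon)$, using $O(\log(1/\epsilon))$ arithmetic operations per bit [4], [5]. It is natural to hope that a well-chosen code and a well-chosen polytope could do something similar.

In this paper, we show that on two standard channels no such choice exists. Consider any binary code of length $n$ with rate within $\epsilon$ of capacity, and any LP decoder for it with bit-error rate at most $\epsilon$. The polytope is fixed before transmission, and it may be described with any number of auxiliary variables and equations. Let $S$ be the number of inequalities. For the Rayleigh fading channel with receiver side information, we prove that

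$$S\geqslant n\exp(\epsilon^{-c}).$$

For the additive white Gaussian noise (AWGN) channel, we prove that

$$S\geqslant n\exp\left(\exp\left(c\sqrt{\log(1/\epsilon)}\right)\right).$$

In both cases, $c>0$ depends on the signal-to-noise ratio (SNR), and $\epsilon$ is sufficiently small. The first bound has the right form, since $\exp(O(\epsilon^{-3}))$ inequalities per bit suffice. The second falls short of exponential, but it excludes polynomial and quasi-polynomial dependence on the gap. Both bounds are per code bit, so they cannot be evaded by taking the block length large.

The two bounds follow from one theorem, whose strength depends on how often the channel delivers a bit that looks very reliable and is wrong. The theorem says nothing about channels with bounded LLRs, such as the binary symmetric channel (BSC).

### A. Relation to Extended Formulations

Auxiliary variables can shrink a linear program exponentially. The polytope of a single parity check has exponentially many facets, but it is the projection of a polytope of polynomial size [6]. This is the device used in [1] for high-density codes. Trellis formulations and lift-and-project relaxations also rely on auxiliary variables. To cover all LP decoders, one must therefore bound the size of *extended formulations*.

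Exponential bounds of this type are known for particular polytopes [7], [8], and for approximations of particular problems, even by semidefinite programs [9], [10]. The result closest to ours is that of Pelleriti and Pokutta [10]. They treat matrices of shifted Hamming distances between two families of strings, and obtain a bound exponential in the order of independence of the strings. For a linear code, this order is governed by the dual distance. However, codes within $\epsilon$ of capacity can have parity checks of weight $O(\log(1/\epsilon))$ [11], so a direct application gives at most a polynomial in $1/\epsilon$. In our problem the hard instance cannot be chosen, and the bound has to be derived from performance on the channel alone.

### B. Previous Results

LP decoding corrects a constant fraction of errors on expanding low-density parity-check (LDPC) codes [12]. The earlier negative results known to us concern specific relaxations or code families. Vontobel and Koetter [13] bound the threshold of the relaxation of [1] in terms of the check degree. On the BSC, for the families studied in [14] and [15], respectively, this threshold is not improved by spatial coupling or by redundant checks. Ghazi and Lee [16] show that a linear number of lift-and-project rounds still corrects only an $O(1/d)$ fraction of errors on random regular LDPC codes of check degree $d$. The construction of [2] escapes all of these results by changing both the code and the polytope.

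### C. Outline

Section II describes the channels and the class of decoders. Section III states the main theorem and derives the two bounds above. The proof occupies the next three sections. Section IV constructs an auxiliary channel, Section V shows that a small LP forces the errors of this channel to form clusters, and Section VI uses the clusters to reach a contradiction. Section VII discusses open problems.

### D. Notes on the Techniques

Several ingredients are borrowed. We begin with the factorization of Yannakakis [6]. Analyzing the factors on random inputs is common in this area; see, e.g., [9], [10], [17]. The use of convexity to transfer LP decoding from one channel to another appears in [14].

That a good code induces nearly the capacity-achieving output distribution is classical [18], as is the comparison of two channels one coordinate at a time [19]. We also use a martingale inequality of Burkholder [20] and a variant of Maurey's sampling method [21]. The final step was suggested by the Imry–Ma argument [22], in which a cluster of $\ell$ sites gains order $\sqrt{\ell}$ from a random field.

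## II. Background

A code is a nonempty set $\mathcal C\subseteq\{0,1\}^n$, and the transmitted word $y$ is uniform on $\mathcal C$. Logarithms are natural, and the rate is $\frac1n\log|\mathcal C|$. We write $H$, $I$, and $D$ for entropy, mutual information, and divergence.

### A. Channel Assumptions

Let $W$ be a binary-input memoryless symmetric channel of capacity $C_W$. The received symbol $\hat y_i$ determines the cost

$$\gamma_i=\log\frac{\Pr[\hat y_i\mid y_i=0]}{\Pr[\hat y_i\mid y_i=1]}.$$

The *aligned costs* $t_i=(-1)^{y_i}\gamma_i$ are independent of each other and of $y$. Their common law $w$ satisfies

$$w(-dt)=e^{-t}\,w(dt). \tag{1}$$

We assume that $s^2=\int t^2\,w(dt)$ is finite.

For $G>0$, let $\beta(G)$ be the largest $\beta\geqslant0$ such that $w$ is at least $\beta$ times Lebesgue measure on $[-G-3,-G]$. This quantity measures the frequency of errors of reliability about $G$.

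On the AWGN channel, $w$ is normal with mean $\eta$ and variance $2\eta$, where $\eta>0$ is proportional to the SNR. Hence

$$\beta(G)=(4\pi\eta)^{-1/2}\exp\left(-\frac{(G+3+\eta)^2}{4\eta}\right). \tag{2}$$

On the Rayleigh fading channel, $\eta$ is drawn independently for each bit from an exponential law with mean $\bar\eta$, and is known to the receiver. Averaging the normal density over $\eta$ gives

$$\beta(G)=\frac{e^{-(\nu+1/2)(G+3)}}{2\bar\eta\nu},\qquad \nu=\sqrt{\tfrac14+\tfrac1{\bar\eta}}. \tag{3}$$

### B. LP Decoding

*Definition 1:* A *relaxation* of $\mathcal C$ is a polytope $P$ with $\mathcal C\subseteq P\subseteq[0,1]^n$. It has *size* $S$ if

$$P=\{f:\exists x\text{ s.t. }(f,x)\in Q\}$$

for a polyhedron $Q$ defined by $S$ linear inequalities and any number of linear equations.

An *LP decoder* outputs a point $\hat f\in P$ that minimizes $\gamma\cdot f$, with ties broken in any way. Its *bit-error rate* is $\frac1n\mathbb E\|\hat f-y\|_1$. This is at most the word error rate $\Pr[\hat f\ne y]$, so our results also apply to the latter.

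For any cost vector $\gamma\in\mathbb R^n$, define the *surplus* of a codeword $y$ by

$$M(\gamma,y)=\max_{f\in P}\ \gamma\cdot(y-f). \tag{4}$$

As a function of $\gamma$, the surplus is nonnegative, convex, and 1-Lipschitz in each coordinate.

For each codeword $y$, fix a point of $Q$ that projects to $y$, and let $b_k(y)\geqslant0$ be its slack in the $k$th inequality. For each $\gamma$, let $a_k(\gamma)\geqslant0$ be the multiplier of that inequality in an optimal dual solution, say the one of least norm. LP duality gives the factorization

$$M(\gamma,y)=\sum_{k=1}^S a_k(\gamma)\,b_k(y). \tag{5}$$

## III. The Lower Bound

In this section, we reduce good performance to two numerical conditions, and state our main theorem in terms of them.

### A. Tight Relaxations

*Definition 2:* The pair $(\mathcal C,P)$ is *$\delta$-tight* for $W$ if

$$I(y;\gamma)\geqslant(C_W-\delta)n\qquad\text{and}\qquad \mathbb E\,M(\gamma,y)\leqslant\delta n.$$

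*Proposition 3:* Let $\epsilon\leqslant1/2$. If $\mathcal C$ has rate at least $C_W-\epsilon$, and an LP decoder using $P$ has bit-error rate at most $\epsilon$, then $(\mathcal C,P)$ is $\delta$-tight with $\delta=(s+3)\sqrt\epsilon$.

*Proof:* Rounding each $\hat f_i$ at random gives bit estimates with average error probability at most $\epsilon$. By Fano's inequality, $H(y\mid\gamma)\leqslant nh(\epsilon)\leqslant2n\sqrt\epsilon$, where $h$ is the binary entropy function. This gives the first condition.

For the second, note that $\|y-\hat f\|_2^2\leqslant\|y-\hat f\|_1$. The Cauchy–Schwarz inequality then gives $\mathbb EM=\mathbb E[\gamma\cdot(y-\hat f)]\leqslant sn\sqrt\epsilon$. □

The decoder may also use truncated or quantized costs $\tilde\gamma$, provided that $\mathbb E\|\tilde\gamma-\gamma\|_1\leqslant\epsilon n$. In that case $M(\gamma,y)\leqslant\gamma\cdot(y-\hat f)+2\|\tilde\gamma-\gamma\|_1$, so $\delta$ grows by at most $2\epsilon$.

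### B. Main Theorem

*Theorem 4:* There is an absolute constant $L_0$ such that the following holds for every channel $W$ as in Section II-A. Let $L\geqslant L_0$, and suppose that $\beta=\beta(70\log L)$ is at least $e^{-L}$. If $P$ has size $S$, and $(\mathcal C,P)$ is $\delta$-tight for $W$ with $\delta\leqslant\beta L^{-280}$, then

$$S>ne^L.$$

We have not tried to optimize the exponents.

*Corollary 5:* Fix the Rayleigh fading channel or the AWGN channel, at any SNR. There are constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\leqslant\epsilon_0$. If a code of length $n$ and rate at least $C_W-\epsilon$ has an LP decoder of size $S$ with bit-error rate at most $\epsilon$, then

i) $S\geqslant n\exp(\epsilon^{-c})$ on the Rayleigh fading channel;

ii) $S\geqslant n\exp(\exp(c\sqrt{\log(1/\epsilon)}))$ on the AWGN channel.

*Proof:* For small $\epsilon$, Proposition 3 shows that the pair is $\epsilon^{1/3}$-tight.

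On the fading channel, (3) gives a constant $c_0$ such that $\beta(70\log L)L^{-280}\geqslant L^{-c_0}$ for all large $L$. Apply Theorem 4 with $L=\epsilon^{-1/(3c_0)}$.

On the AWGN channel, (2) gives instead the lower bound $\exp(-c_0\log^2L)$. Apply Theorem 4 with $\log L=\sqrt{\log(1/\epsilon)/(3c_0)}$. In both cases, $\beta\geqslant e^{-L}$ once $L$ is large. □

Part i) is optimal apart from the value of $c$.

*Proposition 6:* For every channel as in Section II-A and every small $\epsilon$, there are arbitrarily long codes of rate at least $C_W-\epsilon$ that have LP decoders with bit-error rate at most $\epsilon$ and size $n\exp(O(\epsilon^{-3}))$.

*Proof:* The information density has finite variance. By Feinstein's lemma [23] and Chebyshev's inequality, some code of length $n_0=O(\epsilon^{-3})$ has rate at least $C_W-\epsilon$ and ML error probability at most $\epsilon$. Its convex hull has size at most $2^{n_0}$, using one nonnegative variable per codeword. Take the product of any number of copies. □

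### C. Plan of the Proof

We study bits whose reliability is about $G$. Only about one in $\Gamma=e^G$ of them is wrong. We modify the channel slightly on these bits, so that three statements hold.

- The surplus stays small if noise of amplitude $\tau$ is added to the costs of all these bits.
- The surplus stays small if noise of the much larger amplitude $\tau\sqrt\Gamma$ is added only to the wrong ones.
- The receiver cannot locate the wrong ones, even with a short hint.

If the LP is small, the first and third statements force the errors to form clusters, each of which a short hint can point to. We then point to a few of the clusters that the larger noise favors. This produces a convex combination of codewords that violates the second statement.

For the rest of the paper, assume the hypotheses of Theorem 4, and suppose that $S\leqslant ne^L$. Set

$$\Gamma=e^G=L^{70},\qquad\sigma=\Gamma^{-1},\qquad\tau=\Gamma^{-3/2},\qquad\phi=2\tau^2/\Gamma,$$

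$$m=\beta n,\qquad r=\tau^2m.$$

We take $L$ sufficiently large, and all constants in $O(\cdot)$ are now absolute. Our choices give

$$\sigma^2=\Gamma\tau^2,\qquad\sigma^4=\tau^2/\Gamma,\qquad\delta n\leqslant r/\Gamma,\qquad S\leqslant re^{3L}. \tag{6}$$

## IV. A Test Channel

In this section, we construct the modified channel and establish the three statements above.

### A. Construction

Let $w_0$ be the measure with density $\beta$ at $-t$ and density $\beta e^t$ at $t$, for $t\in[G,G+3]$. By (1), we have $w_0\leqslant w$. Attach a *mark* to each output of $W$, independently, with probability $dw_0/dw$. This probability is an even function of $t$, so the marks carry no further information about $y$.

From now on, an output symbol is a cost together with its mark. The aligned cost follows the measure $w_0$ on marked symbols and $w-w_0$ on unmarked ones. Let $q$ be the law of one output symbol of $W$ when the input bit is uniform. It is invariant under a change of sign of the cost.

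A symbol is *active* if it is marked and the magnitude of its cost lies in $J=[G+1,G+2]$. The probability of being active is

$$\beta\left(1+(e^2-e)\Gamma\right)\in[4.6\,\beta\Gamma,\ 5\beta\Gamma]. \tag{7}$$

Fix a twice continuously differentiable function $\psi:\mathbb R\to[0,1]$ that vanishes outside $[0,3]$ and equals 1 on $[1/2,5/2]$. Put

$$\Psi(t)=4\beta\sigma^2\,\psi(|t|-G).$$

The *test channel* acts independently on each bit, in three steps.

i) Draw the aligned cost and the mark from the law $w'$ obtained from $w$ by subtracting $\Psi''(t)\,dt$ from its marked part. Multiply the aligned cost by $(-1)^{y_i}$.

ii) If the symbol is active, change the sign of its cost with probability $\phi$.

iii) Repeat step ii), independently.

The law $w'$ is a probability measure, since $\int\Psi''=0$ and $|\Psi''|=O(\beta\sigma^2)\leqslant\beta$. It agrees with $w$ on active symbols, where $\Psi''=0$.

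Let $\omega$ be the output when $y$ is sent, and let $\bar\gamma$ be its vector of costs. (These need not be the LLRs of the test channel.) Let $A$ be the set of active positions, and let $R\subseteq A$ be the set of positions changed in step iii). Define the set of *errors* by

$$\mathcal E=\{i\in A:(-1)^{y_i}\bar\gamma_i<0\}.$$

For $t\in J$, the final density of marked symbols with aligned cost $-t$ lies between $\beta$ and $\beta(1+2\phi e^t)\leqslant2\beta$. Step iii) contributes at least $\beta e^t(1-\phi)\phi\geqslant2\beta\tau^2$ to this density. Since positions are independent given $y$, we conclude that

$$m\leqslant\mathbb E|\mathcal E|\leqslant2m \tag{8}$$

and

$$\Pr[i\in R\mid y,\omega]\geqslant\tau^2\qquad\text{for all }i\in\mathcal E. \tag{9}$$

### B. Tolerance to Noise

Let $z$ and $\xi$ be uniform on $\{\pm1\}^n$, independent of each other and of the transmission. Define two perturbed cost vectors by

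$$\gamma_i^A=\bar\gamma_i+\tau z_i\mathbf 1[i\in A],\qquad \gamma_i^{\mathcal E}=\bar\gamma_i+\sigma\xi_i(-1)^{y_i}\mathbf 1[i\in\mathcal E].$$

*Lemma 7:* Both $\mathbb EM(\gamma^A,y)$ and $\mathbb EM(\gamma^{\mathcal E},y)$ are at most $Lr$.

*Proof:* First omit steps ii) and iii). Let $F$ be a convex Lipschitz function on $\mathbb R$. Its second derivative $F''$ is a nonnegative measure. Let $\Lambda$ be the mass that $F''$ gives to the set $G+1/2\leqslant|t|\leqslant G+5/2$. Integration by parts gives

$$\int F\,dw-\int F\,dw'=\int\Psi(t)\,F''(dt)\geqslant4\beta\sigma^2\Lambda. \tag{10}$$

For $0<d\leqslant1/2$, we also have

$$\frac{F(t+d)+F(t-d)}2-F(t)=\frac12\int(d-|x-t|)_+\,F''(dx).$$

Suppose that $\pm d$, with a uniform sign, is added on a part of $w'$ that is supported on $J\cup(-J)$ and has density at most $b$. By the last display, the mean of $F$ increases by at most $bd^2\Lambda/2$.

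For the first perturbation, $d=\tau$ and $b=e^2\Gamma\beta$. For the second, $d=\sigma$ and $b=\beta$. By (6), the increase is at most $4\beta\sigma^2\Lambda$ in both cases. By (10), the mean of $F$ under either perturbed law is therefore at most its mean under $w$.

For fixed $y$, the surplus is a convex Lipschitz function of each aligned cost, and these costs are independent. Replacing them one at a time shows that both expected surpluses are at most $\mathbb EM(\gamma,y)\leqslant\delta n$.

Now restore steps ii) and iii). By (7), they affect at most $2\phi\cdot5\beta\Gamma n=20r$ positions on average. Each perturbed cost changes by $O(G)$ at these positions, and is unchanged elsewhere. Both expectations are thus at most $\delta n+O(Gr)\leqslant Lr$. □

### C. Errors Cannot Be Located

*Lemma 8:* The law of the output word after step ii) has divergence $O(r/\Gamma)$ from $q^n$.

*Proof:* See Appendix I. □

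A *hint* is a vector $u=(u_1,\ldots,u_S)$ of nonnegative integers that is generated from $(y,\omega,z)$ and from further randomness independent of $z$ and of the transmission. Its *weight* is $\mathbb E\sum_k\log(1+u_k)$.

*Lemma 9:* Let $u$ be a hint of weight at most $N$, and let $U\subseteq A$ be a set determined by $(\omega,z,u)$. Then

$$\mathbb E|U\cap\mathcal E|=O\left(\frac{LN}{\tau^2}+\frac{m+\mathbb E|U|}{\Gamma}\right).$$

*Proof:* We first bound the entropy of the hint. Consider the distribution given by $\pi(0)=1-e^{-4L}$ and $\pi(j)=e^{-4L}/(j(j+1))$ for $j\geqslant1$. It satisfies

$$-\log\pi(j)\leqslant2e^{-4L}+8L\log(1+j)$$

for all $j\geqslant0$. By (6),

$$H(u)\leqslant-\sum_k\mathbb E\log\pi(u_k)\leqslant2re^{-L}+8LN. \tag{11}$$

Let $\mathcal B_A$ be the law of a subset of $A$ that contains each element independently with probability $\phi$. If step iii) were applied to a word drawn from $q^n$, then $R$ would have law $\mathcal B_A$ given $\omega$, because $q$ is invariant under sign changes. By Lemma 8, data processing, and the chain rule, the true law of $R$ given $\omega$ has expected divergence $O(r/\Gamma)$ from $\mathcal B_A$. Conditioning also on $(z,u)$ increases this expected divergence by

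$$I(R;z,u\mid\omega)=I(R;u\mid\omega,z)\leqslant H(u).$$

For any laws $P_1,P_2$ and any function $g$, we have $\mathbb E_{P_1}g\leqslant D(P_1\|P_2)+\log\mathbb E_{P_2}e^g$. Apply this conditionally on $(\omega,z,u)$, with $g=|U\cap R|$ and $P_2=\mathcal B_A$. The result is

$$\mathbb E|U\cap R|\leqslant H(u)+O(r/\Gamma)+(e-1)\phi\,\mathbb E|U|.$$

Given $(y,\omega)$, the set $R$ is independent of $(z,u)$. Hence (9) gives $\mathbb E|U\cap R|\geqslant\tau^2\,\mathbb E|U\cap\mathcal E|$. Divide by $\tau^2$ and use (11). □

## V. Clusters of Errors

In this section, we use the factorization (5) to obtain combinatorial information about the set $\mathcal E$. Put

$$K=L^8/\tau^2,\qquad\ell=\lceil L^{-6}/\tau^2\rceil.$$

Note that $\ell\leqslant2L^{-6}/\tau^2$ and $K/\ell\leqslant L^{14}$.

### A. A Dictionary From the Dual

Each inequality of the LP contributes one vector to a dictionary that is known to the receiver. The errors are a combination of these vectors with small total weight.

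*Lemma 10:* There are vectors $v_0,v_1,\ldots,v_S\in\mathbb R^A$ determined by $(\omega,z)$, with $\|v_k\|_2^2\leqslant K$ for $k\geqslant1$, and coefficients $\lambda_k\geqslant0$ determined by $(y,\omega,z)$, such that

$$\mathbf 1_{\mathcal E}=v_0+\sum_{k=1}^S\lambda_kv_k \tag{12}$$

and

$$\mathbb E\sum_k\log(1+\lambda_k)=O(r/L^2). \tag{13}$$

*Proof:* Fix $(y,\omega)$, and reveal $z_1,\ldots,z_n$ in order. The conditional expectations of $a_k(\gamma^A)$ form a nonnegative martingale. Its $i$th increment has the form $z_i\alpha_{k,i}$, where $\alpha_{k,i}$ is determined by $(\omega,z_1,\ldots,z_{i-1})$ and vanishes for $i\notin A$. In the same way, write $z_io_i$ for the $i$th increment of the martingale of the optimal value $\min_{f\in P}\gamma^A\cdot f$. Neither $\alpha_{k,i}$ nor $o_i$ depends on $y$.

Comparing the $i$th increments of the two sides of (5) at $\gamma^A$, we get

$$\tau y_i-o_i=\sum_kb_k(y)\,\alpha_{k,i}\qquad\text{for all }i\in A.$$

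For $i\in A$, we also have

$$\mathbf 1[i\in\mathcal E]=\mathbf 1[\bar\gamma_i<0]+\mathrm{sgn}(\bar\gamma_i)\,y_i.$$

So (12) holds with $v_{0,i}=\mathbf 1[\bar\gamma_i<0]+\mathrm{sgn}(\bar\gamma_i)o_i/\tau$ and

$$v_{k,i}=\sqrt K\,\mathrm{sgn}(\bar\gamma_i)\frac{\alpha_{k,i}}{\|\alpha_k\|_2},\qquad\lambda_k=\frac{b_k(y)\|\alpha_k\|_2}{L^4}.$$

If $\alpha_k=0$, we take $v_k=0$.

Apply Lemma 14 (Appendix II) to the martingale of $a_k(\gamma^A)b_k(y)$, and then average over $(y,\omega)$. By (5) and Lemma 7, for all $x>0$,

$$\sum_k\Pr[\lambda_k\geqslant x]\leqslant\frac{3\,\mathbb EM(\gamma^A,y)}{L^4x}\leqslant\frac{3r}{L^3x}.$$

The left-hand side is also at most $S$. Integrate it against $dx/(1+x)$, using the bound $S$ for $x\leqslant e^{-4L}$. This gives

$$\mathbb E\sum_k\log(1+\lambda_k)\leqslant Se^{-4L}+\frac{3r}{L^3}\log(1+e^{4L}),$$

which is $O(r/L^2)$ by (6). □

### B. Most Errors Lie in Clusters

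For $k\geqslant1$, let

$$Y_k=\{i\in A:|v_{k,i}|>1\}.$$

These sets are determined by $(\omega,z)$, and $|Y_k|\leqslant K$.

We form *clusters* greedily, following any fixed rule. As long as some $Y_k$ contains $\ell$ errors that are not yet in a cluster, we make $\ell$ such errors into a new cluster with *label* $k$. The clusters are disjoint, and they are determined by $(y,\omega,z)$. Let $\mathcal E'$ be the set of errors left over. Then $|Y_k\cap\mathcal E'|<\ell$ for all $k$.

*Lemma 11:* $\mathbb E|\mathcal E'|=O(m/L)$.

*Proof:* We show that a light hint locates a constant fraction of $\mathcal E'$. Round each $\lambda_k$ independently to an integer $u_k\in\{\lfloor\lambda_k\rfloor,\lceil\lambda_k\rceil\}$ with mean $\lambda_k$. By (13) and concavity, $u$ is a hint of weight $O(r/L^2)$.

Put $\rho_k=\min(\lambda_k,1)$. Given $(y,\omega,z)$, the rounding error $u_k-\lambda_k$ has variance at most $\rho_k$ and mean absolute value at most $2\rho_k$. By (13), $\mathbb E\sum_k\rho_k=O(r/L^2)$. Define

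$$X=v_0+\sum_ku_kv_k,\qquad U=\{i\in A:X_i\geqslant1/2\}.$$

The set $U$ is determined by $(\omega,z,u)$, and

$$\mathbb E|U|\leqslant\mathbb E|\mathcal E|+4\,\mathbb E\|X-\mathbf 1_{\mathcal E}\|_2^2\leqslant2m+4K\,\mathbb E\sum_k\rho_k=O(L^6m).$$

Lemma 9 now gives

$$\mathbb E|U\cap\mathcal E|=O(m/L). \tag{14}$$

For $i\in\mathcal E'$, use (12) to write $X_i=1+B_i+B_i'$, where

$$B_i=\sum_{k:\,i\notin Y_k}(u_k-\lambda_k)v_{k,i},\qquad B_i'=\sum_{k:\,i\in Y_k}(u_k-\lambda_k)v_{k,i}.$$

Since $|Y_k\cap\mathcal E'|<\ell$, the Cauchy–Schwarz inequality gives $\sum_{i\in Y_k\cap\mathcal E'}|v_{k,i}|\leqslant\sqrt{\ell K}=O(L/\tau^2)$. Therefore,

$$\mathbb E\sum_{i\in\mathcal E'}|B_i'|\leqslant2\sqrt{\ell K}\;\mathbb E\sum_k\rho_k=O(m/L).$$

Given $(y,\omega,z)$, each $B_i$ is a sum of independent terms with mean zero and magnitude at most 1. By Lemma 15 (Appendix II), $B_i\geqslant-1/4$ with probability at least $1/140$. When this happens, $i\in U$ unless $|B_i'|>1/4$. Markov's inequality gives

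$$\mathbb E|U\cap\mathcal E|\geqslant\frac{\mathbb E|\mathcal E'|}{140}-O(m/L).$$

Together with (14), this proves the lemma. □

## VI. Proof of the Main Theorem

We now use the clusters to construct a point of $P$ that is much cheaper than $y$ under the costs $\gamma^{\mathcal E}$.

### A. Selecting Clusters

Let $p=L^{-22}$. Given $(y,\omega,z,\xi)$, *select* each cluster $T$ independently with probability

$$p\left(1+\mathrm{sgn}\sum_{i\in T}\xi_i\right),$$

where $\mathrm{sgn}\,0=0$. Let $Z_i=1$ if $i$ lies in a selected cluster, and let $Z_i=0$ otherwise.

The clusters are disjoint. Hence, given only $(y,\omega,z)$, they are selected independently with probability $p$. Put

$$\kappa=\frac1\ell\,\mathbb E|\xi_1+\cdots+\xi_\ell|,$$

where the sum has $\ell$ independent uniform signs. By Lemma 15, $\kappa\geqslant1/\sqrt{3\ell}\geqslant\tau L^3/\sqrt6$.

For $i$ in a cluster, symmetry gives $\mathbb E[\xi_iZ_i\mid y,\omega,z]=p\kappa$. Since $\xi_i$ has mean zero, it follows that

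$$\mathbb E[\xi_i\mid y,\omega,z,Z]=\begin{cases}\kappa\,\dfrac{Z_i-p}{1-p},&i\in\mathcal E\setminus\mathcal E'\\[2mm]0,&i\in\mathcal E'.\end{cases} \tag{15}$$

Let $u_k=1$ if $k$ is the label of some selected cluster, and let $u_k=0$ otherwise. By (8), this is a hint of weight at most $2pm/\ell\leqslant2L^{-16}r$. Define

$$\mu_i=\Pr[i\in\mathcal E\mid\omega,z,u].$$

The next two claims show that the hint says much more about the selected errors than about errors in general.

*Claim 12:* $\mathbb E\sum_{i\in\mathcal E}\mu_i=O(L^{-15}m)$.

*Proof:* Let $U=\{i\in A:\mu_i\geqslant L^{-15}\}$. Since $\mathbb E\sum_i\mu_i=\mathbb E|\mathcal E|\leqslant2m$, we have $\mathbb E|U|\leqslant2L^{15}m$. By Lemma 9, $\mathbb E|U\cap\mathcal E|=O(L^{-15}m)$. The errors outside $U$ contribute at most $2L^{-15}m$ to the expectation. □

*Claim 13:* $\mathbb E\sum_iZ_i\mu_i\geqslant pL^{-14}m/2$.

*Proof:* By (8) and Lemma 11,

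$$\mathbb E\sum_iZ_i=p\,\mathbb E|\mathcal E\setminus\mathcal E'|\geqslant pm/2.$$

Let $Y$ be the union of the sets $Y_k$ with $u_k=1$. This set is determined by $(\omega,z,u)$, it contains all selected clusters, and

$$|Y|\leqslant\frac K\ell\sum_iZ_i\leqslant L^{14}\sum_iZ_i.$$

Let $\zeta_i=\mathbb E[Z_i\mid\omega,z,u]$. Then $\zeta_i\leqslant\mu_i$, and $\zeta_i=0$ outside $Y$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_iZ_i\mu_i=\mathbb E\sum_i\zeta_i\mu_i\geqslant\mathbb E\sum_{i\in Y}\zeta_i^2\geqslant\frac{\left(\mathbb E\sum_iZ_i\right)^2}{\mathbb E|Y|}\geqslant L^{-14}\,\mathbb E\sum_iZ_i.\qquad\square$$

### B. A Cheap Point of the Polytope

*Proof of Theorem 4:* Let $f=\mathbb E[y\mid\omega,z,u]$. This is a convex combination of codewords, so $f\in P$. Since $\bar\gamma$ is determined by $\omega$, we have $\mathbb E[\bar\gamma\cdot(y-f)]=0$. For $i\in\mathcal E$, we have

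$$(-1)^{y_i}(y_i-f_i)=-|y_i-f_i|=\mu_i-1.$$

Moreover, $\mathbb E\sum_{i\in\mathcal E}\xi_i=0$. Thus, by (4),

$$\mathbb EM(\gamma^{\mathcal E},y)\geqslant\mathbb E[\gamma^{\mathcal E}\cdot(y-f)]=\sigma\,\mathbb E\sum_{i\in\mathcal E}\xi_i\mu_i. \tag{16}$$

Each $\mu_i$ is determined by $(y,\omega,z,Z)$. By (15) and Claims 12 and 13,

$$\begin{aligned}\mathbb E\sum_{i\in\mathcal E}\xi_i\mu_i&=\frac\kappa{1-p}\left(\mathbb E\sum_iZ_i\mu_i-p\,\mathbb E\sum_{i\in\mathcal E\setminus\mathcal E'}\mu_i\right)\\&\geqslant\frac{\kappa pm}{1-p}\left(\frac{L^{-14}}2-O(L^{-15})\right)\\&\geqslant\frac{\kappa L^{-36}m}4.\end{aligned}$$

Substitute $\sigma=\tau L^{35}$ and $\kappa\geqslant\tau L^3/\sqrt6$ into (16). We obtain

$$\mathbb EM(\gamma^{\mathcal E},y)\geqslant L^2r/10.$$

For large $L$, this contradicts Lemma 7. Therefore $S>ne^L$. □

## VII. Discussion

We have shown that, on the Rayleigh fading channel, a fixed LP with gap and bit-error rate at most $\epsilon$ needs $\exp(\epsilon^{-\Theta(1)})$ inequalities per code bit, whatever the code and however the polytope is represented. On the AWGN channel, it needs more than any quasi-polynomial in $1/\epsilon$. Polar codes need only logarithmically many operations per bit on both channels. Decoding near capacity is thus, like perfect matching [8], an efficiently solvable problem that has no small linear program.

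Several questions remain. The most important concerns the BSC. Our argument needs the ratio $\Gamma$ of correct to wrong symbols to exceed a power of $\log(S/n)$, and this is impossible when the LLRs are bounded. The same requirement explains the weaker bound on the AWGN channel, where errors of reliability $G$ have frequency $\exp(-\Theta(G^2))$. We expect the dependence to be exponential on both channels, but we have not proved it.

Theorem 4 concerns a single polytope chosen before transmission. It does not bound the running time of a decoder that generates constraints adaptively from a very large family, or that solves a sequence of LPs with changing costs. It would be interesting to know whether such a decoder can combine the ML certificate with a polynomial gap to capacity.

Finally, the proof does not cover semidefinite relaxations. In Lemma 10, the codeword enters each term of (5) only through a scalar, so the direction $v_k$ is known to the receiver. This fails when the factors are matrices.

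## Appendix I
## Proving Lemma 8

Let $W'$ be the channel given by step i), and let $W''$ be the channel given by steps i) and ii). For any of the channels $V\in\{W,W',W''\}$ and any $\theta\in[-1,1]$, let $V_\theta$ be the law of the output symbol when the input bit satisfies $\mathbb E(-1)^{y_i}=\theta$. Put $d_V(\theta)=D(V_\theta\|q)$. We first show that

$$d_{W''}(\theta)\leqslant d_W(\theta)+O(\beta\tau^2/\Gamma)\qquad\text{for all }\theta. \tag{17}$$

Let $t$ denote the output cost, and write $x=\tanh(t/2)$. By (1), $dW_\theta/dq=1+\theta x$. Let $g(t)=\log(1+\theta x)$.

Since $\Psi$ is even, $W'_\theta$ is obtained from $W_\theta$ by subtracting $\Psi''(t)\,dt$ from its marked part. Integrating by parts, we get

$$\begin{aligned}d_{W'}(\theta)&=D(W'_\theta\|W_\theta)+\int g\,dW'_\theta\\&=D(W'_\theta\|W_\theta)+d_W(\theta)-\int\Psi g''\,dt.\end{aligned} \tag{18}$$

The marked density of $W_\theta$ is at least $\beta$ on the support of $\Psi$. Bounding the divergence by the $\chi^2$-divergence gives

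$$D(W'_\theta\|W_\theta)\leqslant\frac1\beta\int(\Psi'')^2\,dt=O(\beta\sigma^4)=O(\beta\tau^2/\Gamma). \tag{19}$$

Direct differentiation gives

$$-g''(t)=\frac{1-x^2}4\left(1-\frac{1-\theta^2}{(1+\theta x)^2}\right).$$

We have $(1-x^2)/4\leqslant e^{-|t|}$, and the average of $(1+\theta x)^{-2}$ and $(1-\theta x)^{-2}$ is at least 1. Since $\Psi$ is even and nonnegative, it follows that

$$-\int\Psi g''\,dt\leqslant\theta^2\int\Psi(t)e^{-|t|}\,dt\leqslant\frac{8\beta\sigma^2\theta^2}\Gamma=8\beta\tau^2\theta^2. \tag{20}$$

Step ii) cancels this increase. The active symbols contribute

$$E(\theta)=\int_{\text{active}}(1+\theta x)\log(1+\theta x)\,dq$$

to $d_{W'}(\theta)$. Step ii) replaces this contribution by $E((1-2\phi)\theta)$, and changes nothing else. The function $E$ is convex and $E(0)=0$, so the divergence decreases by at least $2\phi E(\theta)$.

For $|a|\leqslant1$, the even part of $(1+a)\log(1+a)$ is at least $a^2/2$. Also, $x^2\geqslant0.9$ on active symbols. By (7), we get $E(\theta)\geqslant2\beta\Gamma\theta^2$. The decrease is therefore at least

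$$4\phi\beta\Gamma\theta^2=8\beta\tau^2\theta^2.$$

Together with (18)–(20), this proves (17).

Now send the first $i$ bits of $y$ through $W''$ and the remaining bits through $W$. Let $\Delta_i$ be the divergence of the output law from $q^n$. By tightness and (6),

$$\Delta_0=nC_W-I(y;\gamma)\leqslant\delta n\leqslant r/\Gamma.$$

In experiments $i-1$ and $i$, the outputs at positions other than $i$ have the same joint law with $y$. Let $\theta_i$ be the conditional mean of $(-1)^{y_i}$ given these outputs. By the chain rule and (17),

$$\Delta_i-\Delta_{i-1}=\mathbb E\left[d_{W''}(\theta_i)-d_W(\theta_i)\right]\leqslant O(\beta\tau^2/\Gamma).$$

Summing over $i$ gives $\Delta_n=O(r/\Gamma)$. □

## Appendix II
## Two Probabilistic Inequalities

Both facts in this appendix are standard, and we include proofs for completeness. The first is a case of Burkholder's weak-type inequality [20].

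*Lemma 14:* Let $T_0,\ldots,T_n$ be a nonnegative martingale with $T_0$ constant and $T_i-T_{i-1}=z_ig_i$, where the $z_i$ are independent uniform signs and $g_i$ is determined by $z_1,\ldots,z_{i-1}$. Then, for all $x>0$,

$$\Pr[\|g\|_2\geqslant x]\leqslant3T_0/x.$$

*Proof:* We may assume that $x>T_0$. Let $j$ be the first index with $T_j\geqslant x$, or $n$ if there is none. Since $\mathbb ET_j=T_0$, the martingale reaches $x$ with probability at most $T_0/x$.

Nonnegativity for both values of $z_i$ gives $|g_i|\leqslant T_{i-1}$, and so $T_j\leqslant2x$. Hence

$$\mathbb E\sum_{i\leqslant j}g_i^2\leqslant\mathbb ET_j^2\leqslant2xT_0.$$

By Markov's inequality, this sum is at least $x^2$ with probability at most $2T_0/x$. If the martingale does not reach $x$, the sum equals $\|g\|_2^2$. □

*Lemma 15:* Let $B$ be a finite sum of independent random variables, each with mean zero and magnitude at most 1. Then $\Pr[B\geqslant-1/4]\geqslant1/140$. If $B$ is a sum of $\ell$ uniform signs, then $\mathbb E|B|\geqslant\sqrt{\ell/3}$.

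*Proof:* Let $V=\mathbb EB^2$. If $V\leqslant1/32$, the first statement follows from Chebyshev's inequality. Assume that $V>1/32$. Hölder's inequality gives

$$(\mathbb E|B|)^2\geqslant V^3/\mathbb EB^4. \tag{21}$$

We have $\mathbb EB^4\leqslant3V^2+V\leqslant35V^2$. Since $B$ has mean zero, the Cauchy–Schwarz inequality gives

$$\mathbb E|B|=2\,\mathbb E\max(B,0)\leqslant2\sqrt{V\Pr[B>0]}.$$

With (21), this yields $\Pr[B>0]\geqslant1/140$.

For uniform signs, $V=\ell$ and $\mathbb EB^4\leqslant3\ell^2$, so the second statement follows from (21). □
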